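# A Critical Covariance Exponent for the Kernel Estimate of the Conditional Distribution Function at Almost Every Gaussian Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel estimate of the conditional distribution function of a real response given a Hilbertian covariate. The data are stationary and quasi-associated, and distances are measured in the norm. The marginal law of the covariate is Gaussian with regularly varying eigenvalues of index $-b<-1$, or has a density with all positive and negative moments with respect to such a law. Suppose that the tail sums of the covariances are $O(k^{-\tau})$, that the expected number of observations in the window tends to infinity and is $n^{o(1)}$, and that returns to the window within $n^\chi$ steps are negligible, where $0<\chi<1$. We show that the critical value of $\tau\chi$ is

$$\kappa(b)=\frac{4b^2\sin^2(\pi/(6b))-1}{b^2-1}.$$

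If $\tau\chi>\kappa(b)$, then at almost every curve the visits to the window can be coupled with those of an independent sample. Under the usual smoothness and bias conditions, the normalized estimation error then converges to a time-changed Brownian bridge. If $\tau\chi<\kappa(b)$, there is a sequence with Gaussian marginal, satisfying the same conditions, for which at almost every curve the window is empty with probability tending to one. For Brownian curves, $\kappa=(7-4\sqrt3)/3\approx0.0239$.

**Keywords:** Conditional distribution function; small ball probabilities; asymptotic normality; quasi-associated data; random coding; Poisson approximation.

## 1. Introduction

Prediction from a time series of curves often starts with an estimate of the conditional distribution function. The standard kernel estimate is that of Ferraty, Laksaci and Vieu (2006); see Ferraty and Vieu (2006) for the general theory. Confidence statements built on it rely on the expectation that the observations falling in a small ball behave as if they were independent. Masry (2005) justified this for functional regression under strong mixing.

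Quasi-association was introduced by Bulinski and Suquet (2001) and extended to Hilbert spaces by Douge (2010). It measures dependence by covariances alone. Daoudi and Mechab (2019) state the asymptotic normality of the conditional distribution estimate for a projection semi-metric. They assume exponentially decreasing covariances and the pair condition

$$\sup_{k\ge1}\mathbb P\big(X_0\in B(x,h),\,X_k\in B(x,h)\big)=O\big(\phi(x,h)^2\big),\tag{1}$$

where $\phi(x,h)=\mathbb P(X_0\in B(x,h))$. Douge (2018) treats regression with the norm and polynomial decay. He needs covariance tail sums $O(k^{-\tau})$ with $\tau>1$ at least, and $n\phi^{1+2\delta}\to\infty$ for some $\delta>0$. For covariates such as Brownian motion, the latter condition is incompatible with the usual condition for removing the bias. Both papers work at a fixed point $x$. Poisson laws for visits to balls around almost every point are known for some finite-dimensional dynamical systems (Pène and Saussol, 2016).

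We ask how much covariance decay is needed at almost every curve, and hence at a new curve drawn from the marginal law. We work with the norm and with marginal laws comparable to a Gaussian measure whose eigenvalues are regularly varying of index $-b$. The sequence need not be jointly Gaussian. We take $n\phi=n^{o(1)}$, as the bias condition requires, and we replace (1) by the weaker assumption that returns within $n^\chi$ steps are negligible. In this setting $\tau\chi>\kappa(b)$ is sufficient, and the conclusion can fail when $\tau\chi<\kappa(b)$. In particular, for Brownian curves satisfying (1), covariances of order $k^{-1.024}$ are enough.

The exponent has a geometric meaning. Most of the mass of a ball around a typical curve lies in an atypical set, common to all centres, of measure about $\phi^\kappa$. Consequently there is room for about $\phi^{\kappa-1}$ essentially disjoint balls, rather than $\phi^{-1}$. We show that one covariance inequality controls the *sum* of the dependence over any disjoint family of sets. We then build a family of this size by the random coding argument of Shannon (1948). Conversely, clustering can be hidden in the atypical set at a small cost in covariance.

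Several ingredients come from earlier work. That balls can concentrate on atypical sets goes back to Preiss (1981); see Preiss, Riss and Tišer (2021), and Wang et al. (2026) for a spectral characterization of the Gaussian differentiation theorem. Small ball asymptotics at random centres are due to Dereich (2003). The splitting of a ball exponent into a mutual information and a relative entropy is familiar in lossy compression (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). Our counterexample is a dead leaves model in the sense of Matheron (1968).

**Definition 1.1.** *A square integrable sequence $(Z_i)$ in $\mathbb R^d$ is quasi-associated if, for all disjoint finite sets $I,J$ and all bounded Lipschitz functions $f,g$,*

$$|\mathrm{Cov}(f(Z_i,i\in I),g(Z_j,j\in J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l\le d}|\mathrm{Cov}(Z_i^k,Z_j^l)|,$$

*where Lipschitz constants refer to the $\ell^1$ norm. A sequence in a separable Hilbert space is quasi-associated if, in some orthonormal basis, its first $d$ coordinates have this property for every $d$.*

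Section 2 describes the model and Section 3 the hypotheses. Section 4 states the theorems and derives them from four lemmas. Section 5 treats Brownian and diffusion curves. The lemmas are proved in Section 6, and Section 7 concludes.

## 2. The model

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. The conditional distribution function $F^x(y)=\mathbb P(Y_0\le y\mid X_0=x)$ is estimated by

$$\widehat F^x(y)=\frac{\sum_{i=1}^nK(h_K^{-1}\|X_i-x\|)\,H(h_H^{-1}(y-Y_i))}{\sum_{i=1}^nK(h_K^{-1}\|X_i-x\|)},$$

with $0/0=0$. Here $K$ is a kernel and $H$ is a distribution function. The positive bandwidths $h_K,h_H$ are deterministic and may depend on $n$ and $x$.

## 3. Notations and hypotheses

The letters $C,c$ denote positive constants that may change from line to line. Balls $B(x,h)$ are closed, and $\phi(x,h)=\mathbb P(X_0\in B(x,h))$. In the basis of Definition 1.1, put

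$$\lambda_{i,j}=\sum_{k,l\ge1}|\mathrm{Cov}(Z_i^k,Z_j^l)|,\qquad \lambda_k=\sum_{|j|\ge k}\lambda_{0,j}.$$

Throughout, $\mu$ is a centred Gaussian measure on $\mathcal H$. Its covariance has an orthonormal eigenbasis $(e_j)$ and eigenvalues $v_1\ge v_2\ge\dots>0$, regularly varying of index $-b$ with $b>1$. We write $\kappa=\kappa(b)$ and fix $\tau>0$ and $\chi\in(0,1)$.

**(H1)** The law of $X_0$ has a density $f_0>0$ with respect to $\mu$, and $\int(f_0^p+f_0^{-p})\,d\mu<\infty$ for all $p\ge1$.

**(H2)** The sequence $(Z_i)$ is quasi-associated and $\lambda_k=O(k^{-\tau})$.

**(H3)** $n\phi(x,h_K)\to\infty$ and $n\phi(x,h_K)=n^{o(1)}$.

**(H4)** $\displaystyle n\sum_{1\le k\le n^\chi}\mathbb P\big(X_0\in B(x,h_K),\,X_k\in B(x,h_K)\big)\to0.$

**(H5)** For some $b_1>0$ and $b_2\in(0,1]$, all $x'$ near $x$ and all real $y,y'$,
$$|F^{x'}(y')-F^x(y)|\le C(\|x'-x\|^{b_1}+|y'-y|^{b_2}).$$

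**(H6)** The kernel $K\ge0$ vanishes outside $[0,1]$, is Lipschitz on $[0,1]$, and $K(1)>0$. Moreover $\int|t|^{b_2}\,dH(t)<\infty$.

**(H7)** $(h_K^{b_1}+h_H^{b_2})\sqrt{n\phi(x,h_K)}\to0$.

### Comments on the hypotheses

Assumption (H1) concerns one marginal only. By Hölder's inequality it gives, uniformly over Borel sets $A$,

$$\mathbb P(X_0\in A)=\mu(A)^{1+o(1)}\qquad\text{as }\mu(A)\to0.\tag{2}$$

At almost every $x$, the second half of (H3) follows from the first half and (H7). Indeed, by Lemma 4.1 below, $\phi(x,h_K)\ge1/n$ forces $h_K\ge(\log n)^{-C}$.

Assumption (H4) is a version of condition $D'$ of Leadbetter (1974). Under (H3), condition (1) implies (H4) for every $\chi<1$. More generally, the bound $O(\phi^{1+\chi_0})$ in (1) implies it for every $\chi<\chi_0$. Assumptions (H5)–(H7) are the usual smoothness, kernel and bias conditions.

The constant $\kappa$ is small:

$$0<\kappa(b)<\frac1{9b^2}.\tag{3}$$

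To see this, put $g(t)=2t(1-\cos(\pi/(3\sqrt t)))$, so that $\kappa=(g(b^2)-g(1))/(b^2-1)$. The alternating series for $g'$ gives $0<g'(t)<(\pi/3)^4/(12t^2)<1/(9t^2)$ for $t\ge1$.

## 4. Main results: asymptotic normality and the critical exponent

**Theorem 4.1.** *Assume (H1), (H2) and $\tau\chi>\kappa$. There is a set $\mathcal X$ with $\mu(\mathcal X)=1$ and the following property. Let $x\in\mathcal X$, let $h_K$ be any bandwidth sequence satisfying (H3) and (H4), and let $T:\mathbb R\to[0,1]$ be Hölder continuous. Then there are $a>0$ and, for each $n$, a coupling of $(Z_i)_{1\le i\le n}$ with independent copies $(X_i^*,Y_i^*)_{1\le i\le n}$ of $Z_0$ such that, with probability tending to one,*

$$\{i\le n:X_i\in B(x,h_K)\}=\{i\le n:X_i^*\in B(x,h_K)\}$$

*and, for every $i$ in this set,*

$$\big|\,\|X_i-x\|-\|X_i^*-x\|\,\big|+|T(Y_i)-T(Y_i^*)|\le n^{-a}.$$

**Theorem 4.2.** *Assume (H1), (H2) and $\tau\chi>\kappa$. For every $x\in\mathcal X$ at which (H3)–(H7) hold,*

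$$\sqrt{n\phi(x,h_K)}\,\big(\widehat F^x-F^x\big)\xrightarrow{\mathcal D}\mathbb B\circ F^x\quad\text{in }\ell^\infty(\mathbb R),$$

*where $\mathbb B$ is a standard Brownian bridge. In particular, the limit at each $y$ is $\mathcal N(0,F^x(y)(1-F^x(y)))$. One may replace $n\phi(x,h_K)$ by the number $N_n$ of observations in $B(x,h_K)$.*

**Theorem 4.3.** *Assume $\tau\chi<\kappa$. There is a stationary quasi-associated sequence $(X_i,Y_i)$ with the following properties.*

1. *$X_0$ has law $\mu$, and the law of $(X_1,\dots,X_n)$ is absolutely continuous with respect to $\mu^{\otimes n}$ for every $n$. The $Y_i$ are independent standard normal variables, independent of $(X_i)$. Moreover $\lambda_{0,k}=O(k^{-1-\tau})$. Thus (H1), (H2) and (H5) hold.*
2. *For $\mu$-almost every $x$ and every bandwidth sequence satisfying (H3), condition (H4) holds, and yet*
$$\mathbb P\big(X_i\in B(x,h_K)\text{ for some }1\le i\le n\big)\to0.$$

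*In particular, $\widehat F^x(y)$ is then not consistent.*

The proofs use a family of tilted measures. Write $x_j=\langle x,e_j\rangle/\sqrt{v_j}$ for the standardized coordinates. For $\beta>0$ put

$$\rho_j=\frac{\beta v_j}{1+\beta v_j},\qquad\delta_j=\rho_j(1-\rho_j).$$

For $m>0$, define $\beta=\beta_m$, $q_m$ and $r_m$ by

$$m=\frac12\sum_j\big(-\log(1-\rho_j)-\delta_j\big),\qquad q_m=\frac12\sum_j(\rho_j+\delta_j)=\frac{\beta_mr_m^2}{2}.$$

The first sum increases continuously and strictly from $0$ to $\infty$ with $\beta$, so $\beta_m$ is well defined and increasing. Let

$$\pi_{m,x}(du)=\frac{e^{-\beta_m\|u-x\|^2/2}}{W_m(x)}\,\mu(du),\qquad p_m(u)=\int\frac{e^{-\beta_m\|u-x\|^2/2}}{W_m(x)}\,\mu(dx),$$

where $W_m(x)$ normalizes $\pi_{m,x}$ to a probability. Put $\nu_m=p_m\mu=\int\pi_{m,x}\,\mu(dx)$.

**Lemma 4.1.** *As $m\to\infty$, through the integers in (ii)–(iv), the following hold.*

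*(i) $\beta_m\sim C_b/v_{\lceil m\rceil}$ and $r_m^2\sim C_b'\,m\,v_{\lceil m\rceil}$, with constants depending only on $b$.*

*(ii) For each $\varepsilon>0$ there is $c>0$ such that eventually $\nu_m(|\log p_m-\kappa m|>\varepsilon m)\le e^{-cm}$.*

*(iii) For almost every $x$, we have $\log W_m(x)=-m-q_m+o(m)$, and $\log\mu(B(x,h))\sim-m$ whenever $h\sim r_m$.*

*(iv) If eventually $\nu_m(E_m)\le e^{-cm}$, then for almost every $x$,*
$$\mu(B(x,r_m)\cap E_m)\le e^{-(1+c)m+o(m)}.$$

Thus $r_m$ is regularly varying of index $-(b-1)/2$. By (iii), (2) and monotonicity, at almost every $x$,

$$\text{(H3) implies}\quad h_K\sim r_{\log n}\quad\text{and}\quad\frac{\phi(x,sh_K)}{\phi(x,h_K)}\to0\quad(0<s<1).\tag{4}$$

Now suppose $\tau\chi>\kappa$. Fix $\varepsilon\in(0,1/10)$ with $8\varepsilon<\tau\chi-\kappa$, and let $\varepsilon'=\frac\varepsilon4\min(1,\frac{b-1}2)$. For each integer $m$, put

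$$\sigma=e^{-\varepsilon m},\qquad D=\lceil e^{\varepsilon m}\rceil,\qquad L=\lfloor e^{\chi m}\rfloor,\qquad\eta=e^{-\varepsilon'm}.$$

Using independent standard normal variables $g_{ij}$, independent of the data, define

$$\widetilde Z_i=(\widetilde X_i,\widetilde Y_i)=\Big(\sum_{j\le D}(\langle X_i,e_j\rangle+\sigma g_{ij})e_j,\ Y_i+\sigma g_{i0}\Big).$$

For a Borel set $V\subset\mathcal H$, let $Z_i^V=\widetilde Z_i$ if $\widetilde X_i\in V$, and let $Z_i^V$ be a fixed extra symbol otherwise. Set

$$\theta_m(V)=\sup\big|\mathrm{Cov}\big(f(Z_0^V),\,g(Z_j^V,j\in J)\big)\big|.$$

The supremum is over finite sets $J\subset\{j:|j|>L\}$ and Borel functions $f,g$ with values in $[-1,1]$.

**Lemma 4.2.** *Under (H2), any disjoint Borel sets $V_1,\dots,V_N$ satisfy*
$$\sum_{l=1}^N\theta_m(V_l)\le4\sigma^{-2}\lambda_L.$$

**Lemma 4.3.** *Assume (H2) and $\tau\chi>\kappa$. There is $c_0\in(0,\varepsilon)$ such that, for almost every $x$ and all large $m$, there are Borel sets $V,E$ with:*

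*(a) $\theta_m(V)\le e^{-(1+2\varepsilon)m}$;*

*(b) $\mu(B(x,r_m)\cap E)\le e^{-(1+c_0)m}$;*

*(c) $B(u,\eta)\subset V$ for every $u\in B(x,r_m-2\eta)\setminus E$.*

**Proof of Theorem 4.1.** Let $\mathcal X$ be a set of full measure on which Lemma 4.1(iii) and Lemma 4.3 hold. Write $h=h_K$ and $\phi=\phi(x,h)$, and take $m=\lceil(\log n)/(1+c_0/2)\rceil$. By (4), $r_m/h$ tends to a limit larger than one. For large $n$ we have $L\le n^\chi$ and $\eta\le n^{-c}=o(h)$. Let $V,E$ be given by Lemma 4.3.

*Three negligible events.* A centred Gaussian vector $G$ in a Hilbert space satisfies

$$\mathbb P(\|G\|>t)\le2\exp\big(-t^2/(4\mathbb E\|G\|^2)\big).\tag{5}$$

If $X_0$ has law $\mu$, then $\widetilde Z_0-Z_0$ is such a vector, with second moment $\sigma^2(D+1)+\sum_{j>D}v_j\le C\eta^4$. By (5) and the Cauchy–Schwarz inequality, under (H1) we have eventually

$$\mathbb P(\|\widetilde Z_0-Z_0\|>\eta)\le e^{-3m}.\tag{6}$$

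Second, (b) and (2) give $\mathbb P(X_0\in B(x,r_m)\cap E)=o(1/n)$.

Third, the function $r\mapsto\log\mu(B(x,r))$ is concave, because $\mu$ is log-concave. It is nonpositive, and it is at least $-C\log n$ at $r=h/2$. Its slope on $[h-2\eta,h]$ is therefore at most $C(\log n)/h$. So the shell $B(x,h)\setminus B(x,h-2\eta)$ has $\mu$-measure at most $n^{-1+o(1)}\eta$. By (2), its probability is $o(1/n)$.

Let $\Omega_n$ be the event that, for all $1\le i\le n$, we have $\|\widetilde Z_i-Z_i\|\le\eta$ and $X_i$ avoids both $B(x,r_m)\cap E$ and the shell. A union bound gives $\mathbb P(\Omega_n)\to1$. The same bound applies to an independent sample.

*Labels.* Partition $[0,1]^2$ by a grid of mesh $\eta$, which has at most $4e^{\varepsilon m}$ cells. If $\widetilde X_i\in V\cap B(x,h-\eta)$, let $\xi_i$ be the cell containing $(\|\widetilde X_i-x\|,T(\widetilde Y_i))$. Otherwise let $\xi_i=0$. Then $\xi_i$ is a function of $Z_i^V$.

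On $\Omega_n$, property (c) shows that $\xi_i\ne0$ exactly when $X_i\in B(x,h)$. In that case $\xi_i$ determines $\|X_i-x\|$ and $T(Y_i)$ up to $C\eta^\alpha$, where $\alpha\le1$ is the Hölder exponent of $T$.

*Poisson approximation.* Apply Lemma 6.2 to the indicators $\mathbf 1\{\xi_i=s\}$, for $1\le i\le n$ and $s\ne0$. Declare two indices neighbours when their times differ by at most $L$. By (6), (H3), (H4) and (a),

$$\begin{aligned}
\Delta_1&\le n(2L+1)(\phi+e^{-3m})^2\le n^{\chi-1+o(1)}\to0,\\
\Delta_2&\le2n\sum_{k=1}^L\mathbb P(X_0,X_k\in B(x,h))+4nLe^{-3m}\to0,\\
\Delta_3&\le4ne^{\varepsilon m}\theta_m(V)\le4e^{(c_0/2-\varepsilon)m}\to0.
\end{aligned}$$

For $\Delta_3$, note that each summand is the covariance of the indicator with the sign of its centred conditional expectation.

The same bounds hold for the labels of an independent sample, with $\Delta_3=0$ and the same Poisson approximation. The two label vectors can thus be coupled to agree with probability tending to one. Extend this coupling to the two samples through their conditional laws given the labels. When the labels agree and both events $\Omega_n$ occur, the conclusions hold. ∎

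**Proof of Theorem 4.2.** Apply Theorem 4.1 with $T=F^x$. Put $w_i=K(\|X_i-x\|/h)/K(1)$, define $w_i^*$ likewise, and let $U_i^*=F^x(Y_i^*)$. By (4) and (H6),

$$\mathbb Ew_1^*\sim\mathbb E(w_1^*)^2\sim\phi.$$

By (H5), given $X_1^*=x'\in B(x,h)$, the distribution function of $U_1^*$ is within $Ch^{b_1}$ of the uniform one. Consider

$$\alpha_n(t)=(n\phi)^{-1/2}\sum_{i=1}^nw_i^*\big(\mathbf 1\{U_i^*\le t\}-t\big),\qquad t\in[0,1].$$

Its mean tends to zero uniformly by (H7), and its covariance tends to $s\wedge t-st$. Its increments have variance at most $C(|s-t|+h^{b_1})$. Its summands are independent and bounded by $C(n\phi)^{-1/2}\to0$, and they arise by multiplying a fixed VC class by a single function. Hence $\alpha_n\to\mathbb B$ in distribution, by Theorem 2.11.22 of van der Vaart and Wellner (1996).

The coupling gives $\sum_i|w_i-w_i^*|=O_P(n\phi\,n^{-a}/h)=o_P(1)$. It follows that $\sum_iw_i/(n\phi)\to1$ in probability, and likewise $N_n/(n\phi)\to1$. On the coupling event, each visiting index satisfies

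$$\mathbf 1\{U_i^*\le F^x(y)-2n^{-a}\}\le\mathbf 1\{Y_i\le y\}\le\mathbf 1\{U_i^*\le F^x(y)+n^{-a}\}.$$

Let $\overline F(y)=\sum_iw_i\mathbf 1\{Y_i\le y\}/\sum_iw_i$. The asymptotic equicontinuity of $\alpha_n$ now yields

$$\sup_y\big|\sqrt{n\phi}\,(\overline F(y)-F^x(y))-\alpha_n(F^x(y))\big|=o_P(1).$$

Finally, $\widehat F^x(y)=\int\overline F(y-h_Ht)\,dH(t)$. This smoothing changes $F^x$ by $O(h_H^{b_2})$ and $\alpha_n\circ F^x$ by $o_P(1)$, uniformly in $y$. Condition (H7) completes the proof. ∎

The converse rests on the following construction.

**Lemma 4.4.** *Let $\tau\chi<\kappa$ and $t_0>0$. There are numbers $\omega_k=\omega_{-k}\ge0$, $k\neq0$, with $\omega_k=O(|k|^{-1-\tau})$ and $\sum_{k\ne0}\omega_k\le t_0$, and a stationary sequence $(X_i)$ with marginal $\mu$, such that the following hold.*

*(i) Let $I,J$ be finite and disjoint. Let $f,g$ depend on finitely many coordinates and be 1-Lipschitz in each $X_i$ for the Euclidean norm of the standardized coordinates. Then*
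$$|\mathrm{Cov}(f(X_i,i\in I),g(X_j,j\in J))|\le\sum_{i\in I}\sum_{j\in J}\omega_{i-j}.$$

*(ii) The law of the sequence is unchanged when the sign of one coordinate is reversed in all the $X_i$. Its finite-dimensional laws are absolutely continuous with respect to products of $\mu$.*

*(iii) For almost every $x$ and every sequence $h_K\sim r_{\log n}$, condition (H4) holds and $\mathbb P(\min_{1\le i\le n}\|X_i-x\|\le h_K)\to0$.*

**Proof of Theorem 4.3.** Let $v_*=\sum_jv_j$, and let $\mu'$ be the projection of $\mu$ onto the closed span of $e_3,e_4,\dots$ Apply Lemma 4.4 to $\mu'$ with $t_0=v_2/(2v_*)$, and call the resulting sequence $(X_i')$.

Independently, take a centred stationary Gaussian sequence $(G_i)$ in $\mathbb R^2$ with covariance $\mathrm{diag}(v_1,v_2)$ at lag zero and

$$\frac{v_*\omega_k}{2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\tag{7}$$

at lag $k\ne0$. By strict diagonal dominance, this sequence exists and its finite-dimensional laws are nondegenerate. Put $X_i=G_i^1e_1+G_i^2e_2+X_i'$, and take independent standard normal responses $Y_i$.

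Order the coordinates of $Z_i$ as $G_i^1,G_i^2,Y_i$, followed by those of $X_i'$. Let $f,g$ be as in Definition 1.1, with Lipschitz constants one. Condition on $(X_i')$ and apply the Gaussian formula (8) below. The bilinear form (7) is at most $v_*\omega_k$ in absolute value on $[-1,1]^2\times[-1,1]^2$. Hence the conditional covariance of $f$ and $g$ is at most $v_*\sum_{i,j}\omega_{i-j}$ in absolute value.

The conditional expectations of $f$ and $g$ are $\sqrt{v_*}$-Lipschitz in the standardized coordinates of each $X_i'$, by the Cauchy–Schwarz inequality. Lemma 4.4(i) gives the same bound for their covariance. Therefore

$$|\mathrm{Cov}(f,g)|\le\sum_{i\in I}\sum_{j\in J}2v_*\omega_{i-j}.$$

The absolute values of the four entries of (7) add up to $2v_*\omega_k$. This proves the inequality of Definition 1.1 for $d\ge2$. For $d=1$ it follows directly from (8).

By Lemma 4.4(ii), different coordinates of $X_0'$ and $X_k'$ are uncorrelated. By (i), their coordinates along $e_j$ have covariance at most $v_j\omega_k$ in absolute value. Thus $\lambda_{0,k}\le3v_*\omega_k$, which proves the first assertion.

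For the second, let $x'$ be the projection of $x$. If $X_i\in B(x,h)$, then $X_i'\in B(x',h)$. The radii $r_m$ of $\mu$ and $\mu'$ are equivalent by Lemma 4.1(i). So (4) and Lemma 4.4(iii) give the result. ∎

## 5. Application to Brownian and diffusion curves

Let $\mu$ be Wiener measure on $L^2[0,1]$. Then $v_j=\pi^{-2}(j-\frac12)^{-2}$, so $b=2$ and

$$\kappa=\frac{7-4\sqrt3}{3}=0.02393\ldots$$

By Girsanov's theorem, (H1) also covers every diffusion $dX(t)=a(t,X(t))\,dt+dW(t)$ with $X(0)=0$ and bounded measurable drift.

Suppose that a stationary quasi-associated sequence has such a marginal and that $\lambda_{0,k}=O(k^{-1.024})$. Then $\tau=0.024>\kappa$, so we may choose $\chi<1$ with $\tau\chi>\kappa$. Let $z_\alpha$ be the $(1-\alpha)$-quantile of Kolmogorov's distribution. At almost every $x$ where (1), (H3) and (H5)–(H7) hold, Theorem 4.2 gives

$$\mathbb P\Big(\sup_y|\widehat F^x(y)-F^x(y)|\le z_\alpha/\sqrt{N_n}\Big)\to1-\alpha.$$

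The width of this band requires no estimate of the dependence. By (3), the decay $\lambda_{0,k}=O(k^{-10/9})$ gives the same conclusion for every $b>1$.

In the other direction, for each $\chi<1$, Theorem 4.3 provides Brownian curves with $\lambda_{0,k}=O(k^{-1.023})$ that satisfy (H4) and for which the estimate is inconsistent at almost every curve.

## 6. Auxiliary results and proofs

We use the following known results.

**Lemma 6.1** (Douge, 2010; 2018, Lemma 3.1). *Let $(Z_i)$ be quasi-associated, let $I,J$ be finite and disjoint, and let $f,g$ be bounded and Lipschitz for the sum of the Hilbert norms. Then*
$$|\mathrm{Cov}(f(Z_i,i\in I),g(Z_j,j\in J))|\le\mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\lambda_{i,j}.$$

**Lemma 6.2** (Arratia, Goldstein and Gordon, 1989, Theorem 2). *Let $(I_s)$ be finitely many indicators with means $p_s$, and let $\mathcal N_s\ni s$ be sets of indices. Put*

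$$\Delta_1=\sum_s\sum_{t\in\mathcal N_s}p_sp_t,\qquad\Delta_2=\sum_s\sum_{t\in\mathcal N_s\setminus\{s\}}\mathbb EI_sI_t,\qquad\Delta_3=\sum_s\mathbb E\big|\mathbb E(I_s-p_s\mid I_t,\,t\notin\mathcal N_s)\big|.$$

*The total variation distance between $(I_s)$ and a family of independent Poisson variables with means $p_s$ is at most $4(\Delta_1+\Delta_2+\Delta_3)$.*

**Lemma 6.3** (from the Fock space representation of Last and Penrose, 2011). *Let $F,G$ be square integrable functionals of a Poisson process with $\sigma$-finite intensity $\Lambda$. Let $\nabla_\ell F$ be the change in $F$ when the point $\ell$ is added. Then*
$$|\mathrm{Cov}(F,G)|\le\int\|\nabla_\ell F\|_2\,\|\nabla_\ell G\|_2\,\Lambda(d\ell).$$

We also use two standard Gaussian facts (Bogachev, 1998; Houdré, Pérez-Abreu and Surgailis, 1998). First, a 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$. Second, if $G,G'$ are independent centred Gaussian vectors with covariance $\Sigma$, and $f,g$ are Lipschitz, then

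$$\mathrm{Cov}(f(G),g(G))=\int_0^1\mathbb E\big\langle\Sigma\nabla f(G),\nabla g(sG+\sqrt{1-s^2}\,G')\big\rangle\,ds.\tag{8}$$

### 6.1 Proof of Lemma 4.1

Completing the square shows that under $\pi_{m,x}$ the coordinates $u_j$ are independent $\mathcal N(\rho_jx_j,1-\rho_j)$ variables. Under $\nu_m$ they are therefore independent $\mathcal N(0,1-\delta_j)$ variables. Moreover,

$$-\log W_m(x)=\frac12\sum_j\big(\rho_jx_j^2-\log(1-\rho_j)\big),\qquad\log p_m(u)=-\frac12\sum_j\Big(\log(1-\delta_j)+\frac{\delta_ju_j^2}{1-\delta_j}\Big).$$

Under $\mu(dx)\pi_{m,x}(du)$, the three variables

$$\tfrac12\beta_m\|u-x\|^2,\qquad-\log W_m(x),\qquad\log p_m(u)\tag{9}$$

have respective means $q_m$, $m+q_m$ and $k_m=\frac12\sum_j(-\log(1-\delta_j)-\delta_j)$.

Let $J=\#\{j:\beta v_j\ge1\}$, so that $\beta v_J\to1$. By regular variation, Potter's bounds and dominated convergence,

$$\frac1J\sum_jg(\beta v_j)\to\int_0^\infty g(s^{-b})\,ds$$

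for every continuous $g$ with $|g(\zeta)|\le C\log(1+\zeta)$. With $A_b=\pi/\sin(\pi/b)$, we have

$$\int_0^\infty\log(1+zs^{-b})\,ds=A_bz^{1/b},\qquad\mathrm{Re}\,z>0.$$

Evaluate this at $z=1$, both directly and after applying $z\,d/dz$ once and twice. This gives

$$-\sum_j\log(1-\rho_j)\sim A_bJ,\qquad\sum_j\rho_j\sim\frac{A_bJ}{b},\qquad\sum_j\delta_j\sim\frac{A_bJ}{b^2}.$$

With $\zeta=\beta v_j$ we also have

$$1-\delta_j=\frac{(1+e^{i\pi/3}\zeta)(1+e^{-i\pi/3}\zeta)}{(1+\zeta)^2},\qquad\text{so}\qquad-\sum_j\log(1-\delta_j)\sim A_bJ\Big(2-2\cos\frac\pi{3b}\Big).$$

Hence $m\sim\frac12A_b(1-b^{-2})J$, $q_m\sim m/(b-1)$ and $k_m\sim\kappa m$. Assertion (i) follows.

After centring, each variable in (9) has the form $\sum_ja_j(g_j^2-1)$, with independent standard normal $g_j$ and $|a_j|\le\rho_j\le1$. Since $\sum_j\rho_j\le Cm$, Bernstein's inequality bounds the probability of a deviation larger than $t$ by $2\exp(-c\min(t^2/m,t))$. Taking $t=\varepsilon m/2$ proves (ii).

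Now take $t=m^{3/4}$ and use the Borel–Cantelli lemma. This proves the first part of (iii). Together with Markov's inequality, it also shows that for almost every $x$, eventually

$$\pi_{m,x}\big(|\tfrac12\beta_m\|u-x\|^2-q_m|\le m^{3/4}\big)\ge\tfrac12.$$

With $r_m'=r_m(1+m^{3/4}/q_m)^{1/2}\sim r_m$, it follows that

$$\mu(B(x,r_m'))\ge\tfrac12W_m(x)e^{q_m-m^{3/4}}=e^{-m+o(m)}.$$

On the other hand, every Borel set $E$ satisfies

$$\mu(B(x,r_m)\cap E)\le W_m(x)e^{q_m}\pi_{m,x}(E)=e^{-m+o(m)}\pi_{m,x}(E).\tag{10}$$

If $h\sim r_m$ and $0<\varepsilon<1$, then eventually $r'_{\lceil(1+\varepsilon)m\rceil}\le h\le r_{\lfloor(1-\varepsilon)m\rfloor}$. The last two displays, with $E=\mathcal H$, therefore complete (iii).

For (iv), Markov's inequality and the Borel–Cantelli lemma give $\pi_{m,x}(E_m)\le m^2e^{-cm}$ eventually, for almost every $x$. Insert this in (10). ∎

### 6.2 Proof of Lemma 4.2

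For each $l$, choose functions $f_l,g_l$ as in the definition of $\theta_m(V_l)$. We may use a common finite set $J$. After changing signs, we may also assume that each covariance is nonnegative. For signs $s_l=\pm1$, put

$$F=\sum_ls_lf_l(Z_0^{V_l}),\qquad G=\sum_ls_lg_l(Z_j^{V_l},j\in J).$$

The sets $V_l$ are disjoint, so changing one $\widetilde Z_j$ changes $Z_j^{V_l}$ for at most two values of $l$. Hence $F$ and $G$ have oscillation at most $4$ in each argument, whatever the value of $N$.

The conditional laws of $\widetilde Z_j$ given $Z_j=z$ and given $Z_j=z'$ are at total variation distance at most $\|z-z'\|/(2\sigma)$. Integrating out the noise therefore turns $F$ and $G$ into bounded $2/\sigma$-Lipschitz functions of the data. It leaves their covariance unchanged, because they involve independent noise variables. By Lemma 6.1,

$$\mathrm{Cov}(F,G)\le4\sigma^{-2}\lambda_L.$$

Averaging over all choices of signs removes the cross terms and gives $\sum_l\mathrm{Cov}(f_l,g_l)\le4\sigma^{-2}\lambda_L$. Take the suprema. ∎

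### 6.3 Proof of Lemma 4.3

Let $x^{(1)},x^{(2)},\dots$ be independent with law $\mu$. Put

$$N=\lceil e^{(1-\kappa-3\varepsilon)m}\rceil,\qquad\Gamma_m=\{x:W_m(x)\le e^{-m-q_m+\varepsilon m}\}.$$

If $x^{(l)}\in\Gamma_m$, let $U_l=B(x^{(l)},r_m)$ and $U_l^-=B(x^{(l)},r_m-\eta)$. Otherwise let both sets be empty. Define

$$V_l=U_l^-\setminus\bigcup_{k\le N,\,k\ne l}U_k^-,\qquad E_m=\bigcup_{l=2}^NU_l.$$

We show that almost surely $x=x^{(1)}$, $V=V_1$ and $E=E_m$ satisfy (a)–(c) for all large $m$. Fubini's theorem then proves the lemma.

By Lemma 4.1(iii), eventually $x^{(1)}\in\Gamma_m$. Property (c) then follows from the triangle inequality.

The function $\theta_m$ is lower semicontinuous for the pseudometric $\mathbb P(\widetilde X_0\in V\triangle V')$, being a supremum of continuous functions. So $\theta_m(V_l)$ is a measurable function of the centres. The sets $V_1,\dots,V_N$ are disjoint and exchangeable, and Lemma 4.2 gives

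$$\mathbb E\,\theta_m(V_1)\le\frac{4\lambda_L}{\sigma^2N}\le Ce^{(-1+\kappa-\tau\chi+5\varepsilon)m}\le Ce^{-(1+3\varepsilon)m}.$$

Markov's inequality and the Borel–Cantelli lemma yield (a).

Restricting the integral that defines $p_m(u)$ to $B(u,r_m)\cap\Gamma_m$ gives

$$\mathbb P(u\in U_l)=\mu(B(u,r_m)\cap\Gamma_m)\le p_m(u)e^{-(1-\varepsilon)m}.$$

Thus $\mathbb P(u\in E_m)\le e^{-\varepsilon m}$ whenever $\log p_m(u)\le(\kappa+\varepsilon)m$. By Lemma 4.1(ii), there is $c_0\in(0,\varepsilon)$ with $\mathbb E\,\nu_m(E_m)\le e^{-3c_0m}$ for large $m$. Hence almost surely $\nu_m(E_m)\le e^{-2c_0m}$ eventually. The sets $E_m$ do not depend on $x^{(1)}$, so Lemma 4.1(iv), applied conditionally on the other centres, gives (b). ∎

### 6.4 Proof of Lemma 4.4

Choose a new $\varepsilon>0$ so small that

$$4\varepsilon<\kappa,\qquad(1+\varepsilon)(\chi+\varepsilon)<1,\qquad\chi+\kappa-2\varepsilon\ge(1+\tau)(\chi+2\varepsilon).\tag{11}$$

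**Step 1: sets carrying the neighbours of typical curves.** Call two positive integers *far* if the larger exceeds $1+\varepsilon$ times the smaller. We claim that, for far integers $m>m'$ with $m$ large,

$$\int\sqrt{p_mp_{m'}}\,d\mu\le e^{-cm}.\tag{12}$$

By Lemma 4.1(i), $\beta_{m'}\le\beta_m/(1+\varepsilon)$, and at least $cm$ indices $j$ satisfy $\beta_mv_j\in[\frac14,\frac12]$. The function $\zeta/(1+\zeta)^2$ has derivative bounded below by a positive constant on $[0,\frac12]$. So, for these indices, the variances of $u_j$ under $\nu_m$ and $\nu_{m'}$ differ by at least $c$. The integral in (12) is a product of factors $(2\sqrt{ww'}/(w+w'))^{1/2}$, where $w,w'\in[\frac34,1]$ are the two variances. Each factor is at most $e^{-c(w-w')^2}$, which proves the claim.

Let $P_m$ be the projection onto the first $D_m=\lceil m^{C}\rceil$ eigenvectors. Choose $C$ so that eventually $\sum_{j>D_m}v_j\le r_m^2/m^4$. Let $S_m$ be the set of $u$ such that

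$$\|u\|\le m,\qquad\|u-P_mu\|\le r_m/m,\qquad p_m(u)\ge e^{(\kappa-\varepsilon)m},$$

and $p_m(u)>p_{m'}(u)$ for every $m'$ far from $m$. Sets with far indices are disjoint, and Markov's inequality gives $\mu(S_m)\le e^{-(\kappa-\varepsilon)m}$.

Since $\nu_m(p_m\le p_{m'})\le\int\sqrt{p_mp_{m'}}\,d\mu$, the bounds (5), (12) and Lemma 4.1(ii) give $\nu_m(S_m^c)\le e^{-2\gamma m}$ eventually, for some $\gamma\in(0,\varepsilon)$. By Lemma 4.1(iv), for almost every $x$,

$$\mu(B(x,r_m)\setminus S_m)\le e^{-(1+2\gamma)m+o(m)}.\tag{13}$$

**Step 2: a partition.** Fix a large integer $m_0$. The *level* of $u$ is the largest $m\ge m_0$ with $u\in S_m$, or $0$ if there is none. A point of $S_m$, with $m\ge m_0$, has level in $[m,(1+\varepsilon)m]$.

The points of level $0$ form one cell. Split the points of level $m\ge m_0$ into cells according to the cube containing $P_mu$, in the coordinate grid of mesh $r_m/(m\sqrt{D_m})$ through the origin. Discard null cells. There are at most $\exp(m^C)$ cells of level $m$, each of diameter at most $3r_m/m$.

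For a cell $Q$, put $a(Q)=\sqrt{2\log(1/\mu(Q))}$. Concavity of the logarithm and the bound on $\mu(S_m)$ give

$$\sum_{Q\text{ of level }m}\mu(Q)(1+a(Q)^2)\le Ce^{-(\kappa-2\varepsilon)m}.\tag{14}$$

In particular, $a_0^2=\sum_Q\mu(Q)a(Q)^2$ is bounded uniformly in $m_0$.

**Step 3: the sequence.** Put $s_m=\lceil e^{\gamma m}\rceil$ and $d_m=\lceil e^{(\chi+\varepsilon)m}\rceil$, so that $s_0=d_0=1$. For each cell $Q$ of level $m$, each $i\in\mathbb Z$ and each integer $d\in(d_m,2d_m]$, take an independent Poisson process on $(0,\infty)$ of rate $\mu(Q)/(s_md_m)$. An arrival at time $t$ is called a *leaf* $(t,A,Q)$. It covers the sites

$$A=\{i,i+d,\dots,i+(s_m-1)d\}.$$

Leaves with cell $Q$ cover a given site at total rate $\mu(Q)$. Let $t_i$ and $Q_i$ be the time and the cell of the first leaf covering $i$. Then $t_i$ is standard exponential and independent of $Q_i$, and $\mathbb P(Q_i=Q)=\mu(Q)$.

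Given all the leaves, draw the $X_i$ independently from $\mu(\cdot\mid Q_i)$. The sequence is stationary with marginal $\mu$. Its finite-dimensional laws are countable mixtures of absolutely continuous product laws. Reversing the sign of a coordinate preserves $\mu$ and the levels, and permutes the cells up to null sets. This proves (ii).

**Step 4: covariances.** Let $f,g$ be as in (i), and let $F,G$ be their conditional expectations given the leaves. Since $I$ and $J$ are disjoint, $\mathrm{Cov}(f,g)=\mathrm{Cov}(F,G)$.

For a 1-Lipschitz function $\psi$ of the standardized coordinates, Jensen's inequality and the Gaussian exponential bound give

$$\Big|\int\psi\,d\mu(\cdot\mid Q)-\int\psi\,d\mu\Big|\le a(Q).$$

Adding a leaf $\ell=(t,A,Q)$ replaces $Q_i$ by $Q$ at the sites $i\in A$ with $t_i>t$. Changing these sites one at a time, we obtain

$$|\nabla_\ell F|\le\sum_{i\in A\cap I}(a(Q)+a(Q_i))\mathbf 1\{t_i>t\},\qquad\|\nabla_\ell F\|_2\le|A\cap I|\,e^{-t/2}(a(Q)+a_0).$$

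The same bound holds for $G$, with $J$ in place of $I$.

At level $m$, at most $s_m^2$ pairs $(i,d)$ cover two given sites at distance $k\geq 1$, and none does if $k>2s_md_m$. Leaves of level $0$ cover a single site. Lemma 6.3 and (14) therefore prove (i), with

$$\omega_k=C\sum_{m\ge m_0:\ 2s_md_m\ge|k|}\frac{s_m}{d_m}\,e^{-(\kappa-2\varepsilon)m}.$$

We have $s_m/d_m\le2e^{-\chi m}$ and $s_md_m\le4e^{(\chi+2\varepsilon)m}$. By (11), it follows that $\omega_k=O(|k|^{-1-\tau})$. Moreover,

$$\sum_{k\ne0}\omega_k\le C\sum_{m\ge m_0}e^{-(\kappa-4\varepsilon)m}\le t_0$$

when $m_0$ is large enough.

**Step 5: short returns.** Let $x$ satisfy (13) and Lemma 4.1(iii), and let $h\sim r_{\log n}$. Put

$$M=\lceil(\log n)/(1+\gamma/2)\rceil,\qquad B=B(x,r_M).$$

For large $n$ we have $r_M-h\ge ch$, $n\le e^{(1+\gamma/2)M}$ and $n^\chi\le d_M$. Also $\mu(B)=e^{-M+o(M)}$.

By the Mecke formula, the probability that $X_0,X_k\in B$ and that the sites $0$ and $k$ have different first leaves is at most

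$$\mu(B)^2\int_0^\infty\!\!\int_0^\infty e^{-\max(s,t)}\,ds\,dt=2\mu(B)^2.$$

Suppose instead that they have the same first leaf and that $1\le k\le n^\chi$. Then this leaf has level less than $M$. So $X_0\notin S_M$, and the leaf covers at most $s_M$ sites. Therefore

$$n\sum_{1\le k\le n^\chi}\mathbb P(X_0,X_k\in B)\le2n^{1+\chi}\mu(B)^2+ns_M\,\mu(B\setminus S_M).$$

The first term tends to zero because $(1+\chi)(1+\gamma/2)<2$. The second is at most $e^{-\gamma M/2+o(M)}$ by (13). Since $B(x,h)\subset B$, condition (H4) holds.

**Step 6: the window is empty.** With probability tending to one, $\max_{1\le i\le n}t_i\le2\log n$. By (13), also with probability tending to one, none of $X_1,\dots,X_n$ lies in $B\setminus S_M$.

On these events, a visit to $B(x,h)$ requires a leaf that arrives by time $2\log n$, covers a site of $[1,n]$, has level $m\in[M,(1+\varepsilon)M]$, and has a cell meeting $B(x,h)$. Such a cell has diameter $o(h)$, so it is contained in $B$.

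At level $m$, at most $d_m(n+2s_md_m)$ pairs $(i,d)$ cover a site of $[1,n]$. The expected number of these leaves is therefore at most

$$2(\log n)\,\mu(B)\Big(\frac n{s_M}+2d_{\lfloor(1+\varepsilon)M\rfloor}\Big)\le e^{o(M)}\Big(e^{-\gamma M/2}+e^{((1+\varepsilon)(\chi+\varepsilon)-1)M}\Big).$$

This tends to zero by (11), which proves (iii). ∎

## 7. Conclusion

Under (H1)–(H7), the kernel estimate has the same limit at almost every curve as for independent data when $\tau\chi>\kappa(b)$. When $\tau\chi<\kappa(b)$, it can be inconsistent at almost every curve. The critical value measures how atypical the neighbours of a typical curve are.

Two cases are not settled here. The first is the boundary $\tau\chi=\kappa(b)$. The second concerns the stronger pair condition (1). Under it, $\tau>\kappa(b)$ is sufficient, but our counterexample is shown to satisfy only (H4), so the best exponent under (1) may be smaller.
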